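\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\x{{\mathbf{x}}}
\def\bu{{\mathbf{u}}}
\def\by{{\mathbf{y}}}
\def\bz{{\mathbf{z}}}
\def\ba{{\mathbf{a}}}
\def\bt{{\mathbf{t}}}
\def\be{{\mathbf{e}}}
\def\f{{\mathbf{f}}}
\def\al{{\boldsymbol{\alpha}}}
\def\ga{{\boldsymbol{\gamma}}}
\def\bxi{{\boldsymbol{\xi}}}
\def\bnu{{\boldsymbol{\nu}}}
\def\A{{\mathscr{A}}}
\def\E{{\mathcal{E}}}
\def\Q{{\mathcal{Q}}}
\def\one{{\mathbf{1}}}
\def\dd{{\,\mathrm{d}}}
\def\ii{{\mathrm{i}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

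\title{The Cost of Accuracy in Term-Sparse Moment-SOS Relaxations for Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether term sparsity can change the rate at which the size of a sum-of-squares relaxation grows with its accuracy. For the maximum positively invariant set, the answer is governed by the scaling symmetries of the boundary. Suppose that the boundary has an analytic piece whose normals, in logarithmic coordinates, span a space of dimension $k$. We prove that a certificate with volume error $\eps$ needs $\eps^{-k}$ terms and a Gram block of size $\eps^{-k}$, up to logarithmic factors. This holds for every degree, every choice of monomials and any number of blocks. The exponent is attained for a class of systems with algebraic invariant sets. On a standard sparse benchmark it equals the state dimension, and the dense hierarchy is optimal up to logarithms. The proof rests on a Bernstein-type theorem: up to logarithms, a polynomial with $N$ terms in $n$ variables can oscillate faster than $N^{1/n}$ only in directions close to rational hyperplanes of small height.
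\end{abstract}

\section{Introduction}\label{intro}

The moment-sum-of-squares (moment-SOS) hierarchy turns many questions about polynomial dynamics into semidefinite programs (SDPs). Examples are optimal control \cite{ocp}, regions of attraction \cite{roa} and the maximum positively invariant (MPI) set \cite{mci}. With $n$ states and relaxation order $d$, the matrices have size of order $d^n$. To reduce this cost, Wang, Schlosser, Korda and Magron \cite{wskm} adapted the term sparsity method of \cite{tssos,chordal} to dynamical systems. They select monomials by means of the Liouville operator, split the Gram matrices along chordal graphs, and observe a trade-off between cost and accuracy. Other selection rules, and combinations with finite symmetry groups, have followed \cite{refined,klep,brosch}.

However, the supports in \cite{wskm} contain all even monomials, which are inserted for the sake of convergence. This forces a block of size at least $\binom{n+\lfloor d/2\rfloor}{n}$, so for a fixed system the largest block shrinks only by a constant factor as $d\to\infty$. Could a better selection do more? One may drop the even monomials, tailor the supports to the solution, use many small overlapping blocks, or use a few monomials of very high degree. On finite abelian groups such freedom is known to give large savings \cite{fsp}. We therefore ask for the smallest number of terms, and the smallest block size, with which \emph{any} certificate bounds the volume of the MPI set to within $\eps$.

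To our knowledge this question has not been studied. Known convergence rates, for volume and control problems \cite{khvol,stl} as well as for static optimization \cite{optdeg}, are expressed in terms of the degree, and a bound on the degree does not rule out sparse certificates. The block size bounds of \cite{averkov,knomial} concern exact representations of cones or of given polynomials, whereas here the polynomials are unknowns. The closest analytic results are the degree-free inequalities for sums of $N$ exponentials or monomials \cite{be,by}. In these inequalities $N$ takes the place of the degree. A comparison with the dense hierarchy requires $N^{1/n}$ in that place, which is false in general, as a univariate Chebyshev polynomial shows.

Our contributions are the following. (1) We show that, up to logarithms, $N^{1/n}$ is the correct frequency bound outside a small set of resonant directions that does not depend on the polynomial (Theorem~\ref{thm:spec}). (2) We attach a rank $k\le n$ to each analytic piece of the boundary of the MPI set, and prove that both the number of terms and the block size are at least $\eps^{-k}/\log^{C}(1/\eps)$ (Theorem~\ref{thm:lower}). The rank is $n$ unless that piece has a continuous scaling symmetry. (3) We prove a matching upper bound for a class of systems with a repelling algebraic boundary (Theorem~\ref{thm:upper}). This class contains the random sparse models of \cite{wskm}, and every exponent from $1$ to $n$ occurs in it.

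Section~\ref{pre} fixes the notation and collects classical tools. Section~\ref{freq} proves (1), and Section~\ref{cost} proves (2) and (3). Section~\ref{example} treats examples, and Section~\ref{con} concludes.

\section{Notation and preliminaries}\label{pre}

We write $\supp(F)$ for the set of exponents of a polynomial $F$ and $\|F\|_1$ for the sum of the absolute values of its coefficients. The symbol $\circ$ denotes the entrywise product, and $\be_i$ is the $i$-th unit vector. The Fourier transform $\widehat G$ has kernel $e^{-\ii\bxi\cdot\bu}$ and is normalized to be unitary. Throughout, $\ell\coloneqq\log N$.

Consider a polynomial system $\dot\x=\f(\x)$ and a compact set $X=\{\x\in\R^n\mid p_j(\x)\ge0,\ j=1,\ldots,m\}$. Put $p_0\coloneqq1$, and let $X^\circ$ be the set where all $p_j$ are positive. The MPI set $M$ consists of the points whose forward trajectory never leaves $X$. Let $\Q$ be the cone of sums $\sum_{j=0}^m\sigma_jp_j$ with SOS polynomials $\sigma_j$. Fix $\beta>0$. A \emph{certificate} is a pair of polynomials $(v,w)$ with
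\begin{equation}\label{sos}
\beta v-\nabla v\cdot\f\in\Q,\qquad w\in\Q,\qquad w-v-1\in\Q.
\end{equation}
These conditions imply $w\ge\one_M$ on $X$ \cite{mci}, so the \emph{error} of the certificate is
\[
\int_Xw\dd\x-\vol(M)=\|w-\one_M\|_{L^1(X)}.
\]
The dense relaxation of order $d$ minimizes $\int_Xw$ with all degrees in \eqref{sos} bounded by $2d$. We denote its value by $\theta_d$.

Let $\Q_N\subseteq\Q$ be the cone of finite sums of products $p_jg^2$ with $|\supp(g)|\le N$. If the Gram matrices of the $\sigma_j$ in the monomial basis are sums of positive semidefinite principal blocks of size at most $N$, then $\sum_j\sigma_jp_j\in\Q_N$. By \cite[Theorem 2.3]{agler}, this covers every chordal sparsity graph whose cliques have at most $N$ nodes. In particular it covers the relaxations of \cite{wskm}, for all sparse orders and all chordal extensions.

\begin{definition}
Among all certificates with error at most $\eps$, let $\mathsf T(\eps)$ be the least value of $|\supp(v)\cup\supp(w)|$, and let $\mathsf B(\eps)$ be the least $N$ such that the three polynomials in \eqref{sos} belong to $\Q_N$. No bound is imposed on the degrees.
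\end{definition}

We will use the classical \emph{peak polynomials}. For $0<\eta\le1$ and $0<\tau\le1/2$ there is a univariate polynomial $\Pi$ of degree $O(\eta^{-1}\log(1/\tau))$ such that, on $[-1,1]$,
\begin{equation}\label{peak}
0\le\Pi\le\Pi(0)=1,\qquad \Pi(t)\le\tau\ \text{ if }|t|\ge\eta.
\end{equation}
One can take an even power of $T_a(t)/(at)$, where $T_a$ is the Chebyshev polynomial of the least odd degree $a\ge2/\eta$.

In the coordinates $u_i=\log|x_i|$ on an open orthant, a polynomial with at most $N$ terms becomes an element of
\[
\E_N\coloneqq\Bigl\{\sum_{\al\in\A}c_\al e^{\al\cdot\bu}\Bigm|c_\al\in\R,\ \A\subseteq\Z^n,\ |\A|\le N\Bigr\}.
\]

\begin{theorem}[\cite{be}]\label{thm:be}
If $g(t)=\sum_{j=1}^Nc_je^{\lambda_jt}$ with real $c_j$ and $\lambda_j$, then $|g'(0)|\le(2N/r)\max_{[-r,r]}|g|$ for every $r>0$.
\end{theorem}

For a bounded open set $U\subseteq\R^n$ and a compact $U_1\subseteq U$, this implies
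\begin{equation}\label{nik}
\max_{U_1}|g|=O(N^n)\,\|g\|_{L^1(U)},\qquad g\in\E_N.
\end{equation}
Indeed, let $\bu_0$ maximize $\operatorname{dist}(\bu,\partial U)^n|g(\bu)|$ over $U$, and let $r$ be its distance to $\partial U$. Then $|g|\le2^n|g(\bu_0)|$ on the Euclidean ball $B(\bu_0,r/2)$. By Theorem~\ref{thm:be}, applied along lines, $|g|\ge|g(\bu_0)|/2$ on $B(\bu_0,2^{-n-4}r/N)$. Integration over this ball gives \eqref{nik}.

\begin{lemma}\label{lem:two}
Let $g$ be entire, and let $\Psi\ge1$. Suppose that $|g|\le e^\Psi$ on the polydisc of radius $\kappa$ about $\bu\in\R^n$, and $|g|\le1$ at the real points of this polydisc. Then
$|\partial^\ga g(\bu)|\le e\,\ga!\,(4\Psi/\kappa)^{\|\ga\|_1}$ for all $\ga\in\N^n$.
\end{lemma}
\begin{IEEEproof}
Let $\by,\bz\in\R^n$ have entries of modulus at most $\kappa/(4\Psi)$. The function $\zeta\mapsto g(\bu+\by+2\Psi\zeta\bz)$ is bounded by $e^\Psi$ on the unit disc and by $1$ on $[-1,1]$. In the upper half-disc, the semicircle has harmonic measure $\frac4\pi\arctan\frac1{2\Psi}\le1/\Psi$ at $\ii/(2\Psi)$. The two-constants theorem gives $|g(\bu+\by+\ii\bz)|\le e$. Now apply Cauchy's estimates.
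\end{IEEEproof}

Finally, we need the following consequence of the extremality of nondegenerate analytic manifolds. It follows by applying \cite[Theorem A]{km} to the ratios $\nu_i/\nu_k$, and it is trivial for $k=1$.

\begin{theorem}[\cite{km}]\label{thm:km}
Let $\bnu$ be a real analytic map from a connected manifold to $\R^k$ whose values span $\R^k$. Then for almost every point $\by$ there is $c>0$ such that $|\ba\cdot\bnu(\by)|\ge c\|\ba\|_\infty^{-k}$ for all nonzero $\ba\in\Z^k$.
\end{theorem}

\section{Locating the frequencies of sparse polynomials}\label{freq}

Define the \emph{resonant set}
\[
\Omega(D,H)\coloneqq\bigcup_{\ba\in\Z^n,\ 0<\|\ba\|_\infty\le H}\{\bxi\in\R^n\mid|\ba\cdot\bxi|\le DH\}.
\]
In this section we show that the local frequencies of every $g\in\E_N$ lie in $\Omega(N^{1/n},\ell^C)$. The idea is that $N$ exponents always lie on a hypersurface of degree $O(N^{1/n})$. If this hypersurface contains a line through an exponent in a short integer direction, we project along the line and lower the dimension. The remaining exponents can be separated from one another by polynomials of low degree, so they allow little cancellation. Until Theorem~\ref{thm:spec}, implied constants and lower thresholds for $N$ depend only on $n$ and on the parameter $A$ below.

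\begin{definition}
Let $D,R\ge1$ be integers. A finite set $S\subseteq\Z^n$ is \emph{$(D,R)$-thin} if some real polynomial $P$ of degree at most $D$ vanishes on $S$, but vanishes identically on no line $\al+\R\bt$ with $\al\in S$, $\bt\in\Z^n$ and $0<\|\bt\|_\infty\le R$.
\end{definition}

Subsets of thin sets are thin. The next proof uses translates of a vanishing ideal, in the manner of the zero estimates of transcendence theory \cite{philippon}.

\begin{lemma}\label{lem:rank}
Let $S\subseteq[-L,L]^n$ be $(D,R)$-thin, with $L\ge3$. There is a subset containing at least half of $S$ on which every function is the restriction of a polynomial of degree at most
\[
E_0=O\bigl((L/R+DR^n)\log L\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $\phi=\frac12(2R+1)^{-n}$. Call a nonempty $T\subseteq S$ \emph{rigid} if every polynomial of degree at most $D$ that has at least $\phi|T|$ zeros in $T$ vanishes on $T$. If a nonempty $S'\subseteq S$ is not rigid, take a polynomial that witnesses this and delete its zeros. The remainder is nonempty and has at most $(1-\phi)|S'|$ points. After at most $\phi^{-1}\log|S|$ such steps we reach a rigid set $T$. The product of the polynomials used vanishes on $S'\setminus T$ and nowhere on $T$.

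Starting from $S$, remove $T$ and repeat. This gives a partition of $S$ into rigid sets $T_1,\ldots,T_b$, and polynomials $Q_i$ of degree $O(DR^n\log L)$, such that $Q_i$ has no zero on $T_i$ and vanishes on $T_j$ for $j>i$.

Let $T$ be rigid and $0<\|\bt\|_\infty\le R$. Suppose that $\al+\bt\in T$ for at least $\phi|T|$ points $\al\in T$. If a polynomial $F$ of degree at most $D$ vanishes on $T$, then so does $F(\cdot+\bt)$, by rigidity. Iterating from $F=P$ gives $P(\al+j\bt)=0$ for all $j\in\N$ and $\al\in T$, which contradicts thinness. Summing over $\bt$, we find that at least half of the points of $T$ are at sup-distance more than $R$ from all other points of $T$. Denote the set of these points by $T^*$.

Take $\Pi$ from \eqref{peak} with $\eta=\min\{1,R/(2L)\}$ and $\tau=1/(2|S|)$. The polynomials $\prod_i\Pi((z_i-\alpha_i)/(2L))$, $\al\in T^*$, have a strictly diagonally dominant matrix of values on $T^*$. Hence every function on $T^*$ can be interpolated in degree $O((1+L/R)\log L)$. Every function on $\bigcup_iT_i^*$ can then be interpolated by a sum $\sum_iQ_iF_i$, choosing $F_b,\ldots,F_1$ in this order.
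\end{IEEEproof}

We now make this quantitative. As in the determinant method \cite{bp}, the source of the estimate is that a nonzero integer determinant has modulus at least one.

\begin{lemma}\label{lem:lagrange}
Let $S$ be as in Lemma~\ref{lem:rank} and $\al^*\in S$. There is a polynomial $F$ with $F(\al^*)=1$, $F=0$ on $S\setminus\{\al^*\}$, $\deg F\le E$ and $\|F\|_1\le L^E$, where
\[
E=O\bigl((L/R+DR^n)\log^2L\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $S'\subseteq S\setminus\{\al^*\}$ be nonempty. For some $i$, at least $|S'|/n$ of its points satisfy $\alpha_i\ne\alpha_i^*$. By Lemma~\ref{lem:rank}, among these there are $a\ge|S'|/(2n)$ points whose integer vectors $\mathbf m_\al=(\al^\ga)_{\|\ga\|_1\le E_0}$ are linearly independent. The parallelepiped that they span has volume at least $1$. Their Euclidean norms and their number of coordinates are at most $\Lambda=(1+nL)^{E_0}$.

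Choose $b=\lceil a/2\rceil$ of these vectors spanning the largest volume, and let $T$ be the corresponding set of points. For $\al\in T$, let $\Delta$ be the distance from $\mathbf m_\al$ to the span of the other $b-1$ chosen vectors. By maximality, all $a$ vectors are within $\Delta$ of this span. Thus $1\le\Lambda^{b-1}\Delta^{a-b+1}$, and so $\Delta\ge1/\Lambda$. The dual basis therefore gives Lagrange polynomials $F_\al$ for the set $T$ with $\deg F_\al\le E_0$ and $\|F_\al\|_1\le\Lambda^2$. The polynomial
\[
1-\sum_{\al\in T}\frac{z_i-\alpha_i^*}{\alpha_i-\alpha_i^*}F_\al(\bz)
\]
equals $1$ at $\al^*$ and vanishes on $T$. It has degree at most $E_0+1$ and norm $L^{O(E_0)}$. Since $|T|\ge|S'|/(4n)$, a product of $O(\log L)$ such polynomials vanishes on all of $S\setminus\{\al^*\}$.
\end{IEEEproof}

The next lemma is a coefficient bound of the kind known for univariate M\"untz spaces \cite[Chapter 4]{bebook}. Since the exponents are unbounded, we localize at a maximal term, as in Wiman--Valiron theory \cite{hayman}.

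\begin{lemma}\label{lem:coef}
Fix $A\ge1$ and let $N$ be large. For an integer $D\ge1$ put
\begin{equation}\label{param}
r=\ell^{-A-1},\qquad R=\lceil\ell^6/r\rceil,\qquad K=DR^{n+1}.
\end{equation}
Let $S$ be $(D,R)$-thin with $|S|\le N$. If $g=\sum_{\al\in S}c_\al e^{\al\cdot\bu}$ satisfies $|g|\le1$ on $[-r,r]^n$, then $|c_\al|e^{r\|\al\|_1/4}\le e^K$ for all $\al\in S$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(t)=\max_\al(\log|c_\al|+t\|\al\|_1)$, and suppose that $\Phi(r/4)>K$. Define $t_1=r/4$ and $t_{j+1}=t_j+r/(8j^2)$, so that $t_j<r/2$ for all $j$. Since $\Phi(r/2)$ is finite, there is a first $j$ with $\Phi(t_{j+1})\le2\Phi(t_j)$. Put
\[
\Phi_0=\Phi(t_j),\qquad\kappa=r/(8j^2),\qquad L=4\Phi_0/\kappa.
\]
Then $L\ge\Phi_0\ge2^{j-1}K$. Hence $j=O(\log L)$ and $1/\Phi_0=O(\log^2L/(rL))$. Let $\al^*$ attain the maximum $\Phi(t_j)$. From $\Phi_0+\kappa\|\al^*\|_1\le2\Phi_0$ we get $\|\al^*\|_1\le L$.

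We claim that there is a polynomial $F$ that equals $1$ at $\al^*$, vanishes at all other $\al\in S$ with $\|\al\|_1\le L$, and satisfies
\begin{equation}\label{small}
\deg F\le E,\quad\|F\|_1\le L^E,\quad E\log L=O(\Phi_0/\ell).
\end{equation}
If $L\le N^2$, use Lemma~\ref{lem:lagrange}. As $L\ge K$, we have $DR^n\le L/R$, so $E\log L/\Phi_0=O(\ell^5/(rR))=O(1/\ell)$. If $L>N^2$, use one factor $(z_i-\alpha_i)/(\alpha_i^*-\alpha_i)$ for each point $\al$, with $i$ chosen so that $\alpha_i\ne\alpha_i^*$. Then $E=2N$ works, and $E\log L/\Phi_0=O(\ell^3/(rN))$. This proves the claim.

At the point $\bu^*=t_j\operatorname{sign}(\al^*)$ we have
\[
F(\partial)g(\bu^*)=c_{\al^*}e^{\al^*\cdot\bu^*}+\sum_{\|\al\|_1>L}F(\al)c_\al e^{\al\cdot\bu^*}.
\]
The first term has modulus $e^{\Phi_0}$. A term with $\|\al\|_1=y>L$ has modulus at most $(Ly)^Ee^{2\Phi_0-\kappa y}$, which decreases for $y\ge L$ because $E\le\kappa L$. By \eqref{small} and $\Phi_0\ge\ell$, the sum is at most $NL^{2E}e^{-2\Phi_0}\le1$.

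On the other hand, $|g|\le Ne^{2\Phi_0}\le e^{3\Phi_0}$ on the polydisc of radius $\kappa$ about $\bu^*$, whose real points lie in $[-r,r]^n$. Lemma~\ref{lem:two} and \eqref{small} give
\[
e^{\Phi_0}-1\le|F(\partial)g(\bu^*)|\le eL^E(3LE)^E=e^{O(\Phi_0/\ell)},
\]
which is impossible for large $N$.
\end{IEEEproof}

For general supports we construct a measure that annihilates all the exponentials and is close to a modulated probability measure. This form is preserved under convolution, which makes an induction on $n$ possible.

\begin{proposition}\label{prop:ann}
For all integers $n,A\ge1$ there is $C$ such that the following holds for large $N$ and all integers $D\ge1$. Let $\A\subseteq\Z^n$, with $|\A|\le N$, lie in the zero set of a nonzero real polynomial $P$ of degree at most $D$. Let $\bxi\notin\Omega(D,\ell^C)$. Then there are a probability measure $\mu$ on $\{\|\bu\|_\infty\le\ell^{-A}/D\}$ and a complex measure $\sigma$ on $\{\|\bu\|_\infty\le\ell^{-A}\}$, of total variation at most $N^{-A}$, such that
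\begin{equation}\label{ann}
\int e^{\al\cdot\bu}\,\bigl(e^{-\ii\bxi\cdot\bu}\dd\mu-\mathrm d\sigma\bigr)=0\quad\text{for all }\al\in\A.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take $r,R,K$ from \eqref{param}. For $\bt\in\Z^n$ with $0<\|\bt\|_\infty\le R$, let $\A_\bt$ be the set of $\al\in\A$ such that $P$ vanishes on $\al+\R\bt$. The remaining exponents form a $(D,R)$-thin set $\A_0$. If $n=1$, then $\A=\A_0$.

\emph{The thin part.} Let $g$ have exponents in $\A_0$, with $|g|\le1$ on $[-r,r]^n$. By Lemma~\ref{lem:coef}, $|g|\le e^{2K}$ on the polydisc of radius $r/4$ about the origin. Lemma~\ref{lem:two} gives $|\partial_1^bg|\le e\,b!\,(64K/r)^b$ on $[-r/8,r/8]^n$ for all $b$. Put $b=\lceil(A+2)\ell\rceil$ and $h=\pi/\xi_1$. Since $|\xi_1|>D\ell^C$, we have $b|h|\le r/(100K)$ if $C$ is large. Let $\mu_0$ give mass $2^{-b}\binom bj$ to the point $jh\be_1$, for $0\le j\le b$. Integration against $e^{-\ii\bxi\cdot\bu}\mu_0$ is a normalized $b$-th difference, so
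\[
\Bigl|\int ge^{-\ii\bxi\cdot\bu}\dd\mu_0\Bigr|\le e\Bigl(\frac{32b|h|K}{r}\Bigr)^b\le e^{1-b}\le N^{-A-1}.
\]
By the Hahn--Banach theorem, there is a measure $\sigma_0$ on $[-r,r]^n$ of total variation at most $N^{-A-1}$ such that $(\mu_0,\sigma_0)$ satisfies \eqref{ann} on $\A_0$.

\emph{The lines.} Let $n\ge2$, fix $\bt$, and choose $i$ with $t_i\ne0$. Let $W$ be the integer matrix with rows $t_i\be_j-t_j\be_i$, $j\ne i$. It has rank $n-1$ and kernel $\R\bt$. Write $P(\bz)=\sum_jP_j(W\bz)z_i^j$. All $P_j$ have degree at most $D$ and vanish on $W\A_\bt\subseteq\Z^{n-1}$, and one of them is nonzero.

Choose an integer $A'\ge A+2$, depending only on $n$ and $A$, with $(2R+1)^nnR\,\ell^{-A'}\le r$. Let $C'$ be the constant of the proposition for $(n-1,A')$, and take $C$ so large that $\ell^C\ge nR\,\ell^{C'}$. The map $W^\intercal$ is injective and increases sup-norms by a factor of at most $nR$. Since $\ba\cdot W\bxi=W^\intercal\ba\cdot\bxi$, it follows that $W\bxi\notin\Omega(D,\ell^{C'})$. Apply the induction hypothesis to $W\A_\bt$ and $W\bxi$, and push both measures forward by $W^\intercal$. The resulting pair $(\mu_\bt,\sigma_\bt)$ satisfies \eqref{ann} on $\A_\bt$.

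\emph{Convolution.} Convolve $e^{-\ii\bxi\cdot\bu}\mu_0-\sigma_0$ with all the measures $e^{-\ii\bxi\cdot\bu}\mu_\bt-\sigma_\bt$. The result annihilates $e^{\al\cdot\bu}$ for every $\al\in\A$, because one factor does. Write it as $e^{-\ii\bxi\cdot\bu}\mu-\sigma$, where $\mu$ is the convolution of $\mu_0$ and the $\mu_\bt$. The supports of $\mu$ and $\sigma$ have sup-radius at most $2r/D$ and $2r$, respectively. The total variations of $\sigma_0$ and the $\sigma_\bt$ add up to at most $2N^{-A-1}$. Hence that of $\sigma$ is at most $\exp(2N^{-A-1})-1\le N^{-A}$.
\end{IEEEproof}

Fix a smooth function $0\le\chi\le1$, compactly supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put
\begin{equation}\label{cut}
\rho\coloneqq N^{-3/(4n)},\qquad\chi_\by(\bu)\coloneqq\chi((\bu-\by)/\rho).
\end{equation}

\begin{theorem}\label{thm:spec}
There is $C_0=C_0(n)$ with the following property. Let $U\subseteq\R^n$ be bounded and open, let $U_0\subseteq U$ be compact, and let $N$ be large. Put $\Omega=\Omega(N^{1/n},\ell^{C_0})$. Then for all $g\in\E_N$, $\by\in U_0$ and $p\in\{2,\infty\}$,
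\[
\|\widehat{\chi_\by g}\|_{L^p(\R^n\setminus\Omega)}\le N^{-2}\|g\|_{L^1(U)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $U_1\subseteq U$ be a compact neighborhood of $U_0$, and normalize $\max_{U_1}|g|=1$. By \eqref{nik}, it suffices to bound both norms by $O(N^{-n-3})$.

Put $D=\lceil nN^{1/n}\rceil$. Since $\binom{D+n}{n}>N$, a nonzero polynomial of degree at most $D$ vanishes on the exponents of $g$. Use Proposition~\ref{prop:ann} with $A=(n+4)^2$, and set $C_0=C+1$. For $\bxi\notin\Omega$, let $G=e^{-\ii\bxi\cdot\bu}g$ and define $TG(\bu)=\int G(\bu+\bz)\dd\mu(\bz)$. Translates of $g$ have the same exponents as $g$. Thus \eqref{ann} gives $|TG|\le N^{-A}$ on a fixed neighborhood of $U_0$.

Let $T^*$ be the transpose of $T$, and let $b=4nA$. From $I=(I-T)^b+\sum_{j<b}(I-T)^jT$ we get
\[
\int\chi_\by G=\int G\,(I-T^*)^b\chi_\by+\sum_{j<b}\int TG\,(I-T^*)^j\chi_\by.
\]
All the integrands are supported within distance $o(1)$ of $\by$. The sum is $O(N^{-A})$. The function $(I-T^*)^b\chi_\by$ is an average of $b$-th differences with steps $O(1/D)$, so it is $O((D\rho)^{-b})=O(N^{-A})$. Hence $\widehat{\chi_\by g}=O(N^{-A})$ outside $\Omega$.

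This settles the case $p=\infty$, and also the contribution of $\|\bxi\|_\infty\le N^{n+4}$ to the case $p=2$. Theorem~\ref{thm:be} gives $\|\nabla(\chi_\by g)\|_{L^2}=O(N)$. By Plancherel's theorem, the remaining frequencies contribute $O(N^{-n-3})$.
\end{IEEEproof}

\begin{remark}
Integrality of the exponents is essential. For any $\ba\in\R^n\setminus\{0\}$, a suitably scaled Chebyshev polynomial in $e^{\ba\cdot\bu}$ with $N$ terms oscillates with frequency of order $N$ in the direction $\ba$.
\end{remark}

\section{Bounding the cost of accuracy}\label{cost}

\begin{definition}
Let $O\subseteq X^\circ$ be open and contained in an open orthant. Suppose that $M\cap O=\{\psi\le0\}$, where $\psi$ is real analytic on $O$ with nonvanishing gradient. If $\Gamma=\{\psi=0\}$ is nonempty and connected, we call it a \emph{wall} of $M$. Its \emph{rank} is
\[
k\coloneqq\dim\operatorname{span}\{\x\circ\nabla\psi(\x)\mid\x\in\Gamma\}.
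\]
\end{definition}

The vector $\x\circ\nabla\psi$ is the normal of $\Gamma$ in logarithmic coordinates. By analyticity, every nonempty open piece of $\Gamma$ gives the same span. A vector $\ba$ is orthogonal to this span exactly when the scalings $x_i\mapsto e^{ta_i}x_i$ preserve $\Gamma$ locally. Thus $n-k$ counts the independent scaling symmetries of the wall. Such a symmetry places strong restrictions on the dynamics.

\begin{proposition}\label{prop:rank}
Let $\ba\ne0$ be a scaling symmetry of a wall $\Gamma$. Write $\f=\sum_\omega\f^{(\omega)}$, where $f_i^{(\omega)}$ collects the terms $\x^\al$ of $f_i$ with $\ba\cdot\al-a_i=\omega$. Then every $\f^{(\omega)}$ is tangent to $\Gamma$. Moreover, $\Gamma$ is not contained in a compact smooth analytic hypersurface without boundary.
\end{proposition}
\begin{IEEEproof}
Inside $X^\circ$, the flow preserves $M$ in both time directions, so $\f$ is tangent to $\Gamma$. The same is then true of its pull-backs $\sum_\omega e^{t\omega}\f^{(\omega)}$ under small scalings. Linear independence of the functions $e^{t\omega}$ gives the first claim. If $\Gamma$ lay in a compact analytic hypersurface, then $\ba\circ\x$ would be tangent to a whole component of it, by analytic continuation. That component would contain a full scaling orbit of a point of $\Gamma$, and such an orbit is unbounded.
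\end{IEEEproof}

\vspace{1em}
\noindent{\bf The lower bound.}
A sum of many sparse squares need not be sparse. To bound the block size we therefore need an inequality for a single square that can be summed. It comes from the following uncertainty principle, whose proof is a standard use of outer functions \cite[Chapter II]{garnett}.

\begin{lemma}\label{lem:half}
Let $\bnu\in\R^k$ be a unit vector, $\by\in\R^k$ and $z=\bnu\cdot(\bu-\by)$. Suppose that a closed set $\Omega\subseteq\R^k$ meets every line parallel to $\bnu$ in length at most $1/(\delta\ell)$. Then every $G\in L^2(\R^k)$ satisfies
\begin{multline*}
e^{-4}\|G\|_{L^2(-2\delta\le z\le\delta)}\le\|G\|_{L^2(z\ge\delta)}\\
+N^{-1}\|G\|_{L^2}+\|\widehat G\|_{L^2(\R^k\setminus\Omega)}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
After a Fourier transform in the directions orthogonal to $\bnu$, Minkowski's inequality reduces the claim to $k=1$. Use the variable $t=z-\delta$, and let $G_\pm=G\one_{\{\pm t>0\}}$. Then $\widehat G_-$ belongs to the Hardy space $H^2$ of the upper half-plane. Let $\Theta$ be the outer function with modulus $1/N$ on $\Omega$ and $1$ elsewhere on $\R$. The Poisson kernel at height $1/\delta$ is at most $\delta/\pi$, so $|\Theta|\ge e^{-1}$ on $\R+\ii/\delta$. Since $\Theta\widehat G_-\in H^2$,
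\begin{align*}
e^{-3}\|G\|_{L^2(-3\delta\le t\le0)}&\le\|\widehat G_-(\cdot+\ii/\delta)\|_{L^2}\le e\|\Theta\widehat G_-\|_{L^2}\\
&\le e\bigl(\|G_+\|_{L^2}+\|\Theta\widehat G\|_{L^2}\bigr).
\end{align*}
Splitting the last norm between $\Omega$ and its complement finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Suppose that $M$ has a wall of rank $k$. There are $c>0$ and $C=C(k)$ such that, for all $N\ge2$,
\begin{equation}\label{lower}
\|w-\one_M\|_{L^1(X)}\ge cN^{-1/k}(\log N)^{-C}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $w$ is any polynomial with at most $N$ terms;
\item[(b)] $w\in\Q_N$ and $w\ge1$ on $M$.
\end{enumerate}
Consequently, for some $c'>0$ and all small $\eps$,
\[
\min\{\mathsf T(\eps),\mathsf B(\eps)\}\ge c'\eps^{-k}\bigl(\log(1/\eps)\bigr)^{-kC}.
\]
\end{theorem}
\begin{IEEEproof}
Both classes of polynomials grow with $N$, so we may assume that $N$ is large. Constants may depend on the system and the wall, but not on $N$ or $w$.

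\emph{Step 1: reduction to $k$ variables.} Pass to logarithmic coordinates, and let $V$ be the span of the normals of the wall. After permuting coordinates, $\R^n=\R^k\oplus V^\perp$, where $\R^k$ is spanned by $\be_1,\ldots,\be_k$. Choose small balls $U\subseteq\R^k$ and $U'\subseteq V^\perp$ such that $U+U'$ meets the wall and has closure in $O$. On $U+U'$, the Jacobian of the change of variables and all $p_j$ lie between positive constants.

The constant vector fields in $V^\perp$ are tangent to the wall. Hence the sign of $\psi$ at $\bu+\bu'$ does not depend on $\bu'\in U'$, and $M\cap(U+U')=M_0+U'$. The set $M_0\subseteq U$ is bounded by an analytic hypersurface. The unit outer normals $\bnu$ of every open piece of this hypersurface span $\R^k$, since the coordinate projection $V\to\R^k$ is an isomorphism. For fixed $\bu'$, a polynomial with at most $N$ terms is an element of $\E_N$ in the $k$ variables $\bu$. We use \eqref{cut} and Theorem~\ref{thm:spec} with $k$ in place of $n$.

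\emph{Step 2: nonresonant boundary points.} By Theorem~\ref{thm:km}, the hypersurface contains a compact set $U_0$ of positive $(k-1)$-dimensional measure on which $|\ba\cdot\bnu|\ge c_0\|\ba\|_\infty^{-k}$ for all nonzero $\ba\in\Z^k$, with $c_0>0$ fixed. (For $k=1$, $U_0$ is a point.) Put
\[
H=\ell^{C_0},\quad\Omega=\Omega(N^{1/k},H),\quad\delta=N^{-1/k}H^{-2k-1}\ell^{-2}.
\]
For $\by\in U_0$, a line parallel to $\bnu(\by)$ meets $\Omega$ in $O(H^k)$ intervals of length $O(N^{1/k}H^{k+1})$. Their total length is at most $1/(\delta\ell)$. In particular $\bnu(\by)/\delta\notin\Omega$, because $\Omega$ is star-shaped about the origin. Note that $\rho^2=o(\delta)$ and $\delta=o(\rho)$.

Take a maximal $2\rho$-separated subset $Y\subseteq U_0$. The open balls $B_\by=B(\by,\rho)$, $\by\in Y$, are disjoint, and $c_1\rho^{1-k}\le|Y|\le N$ with $c_1>0$. Inside $B_\by$, put $z=\bnu(\by)\cdot(\bu-\by)$. There $M_0$ coincides with $\{z\le0\}$ outside a slab $|z|=O(\rho^2)$.

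\emph{Step 3: proof of (a).} Let $\phi(t)$ be the integral of $\chi_\by$ over the hyperplane $z=t$, so that $\phi(0)$ is of order $\rho^{k-1}$. Two integrations by parts give
\begin{align*}
\int_{M_0}\chi_\by e^{-\ii z/\delta}\dd\bu&=\int_{-\infty}^0\phi(t)e^{-\ii t/\delta}\dd t+O(\rho^{k+1})\\
&=\ii\delta\phi(0)+O(\delta^2\rho^{k-2}+\rho^{k+1}).
\end{align*}
The modulus of this integral is of order $\delta\rho^{k-1}$. Let $g\in\E_N$ satisfy $\|g-\one_{M_0}\|_{L^1(U)}\le1$. By Theorem~\ref{thm:spec},
\[
\int\chi_\by ge^{-\ii z/\delta}\dd\bu=O(N^{-2})=o(\delta\rho^{k-1}).
\]
Hence $\int_{B_\by}|g-\one_{M_0}|\ge c_2\delta\rho^{k-1}$. Summing over $Y$ gives $\|g-\one_{M_0}\|_{L^1(U)}\ge c_1c_2\delta$, which also holds trivially when this norm exceeds $1$. Integration over $\bu'$ proves (a).

\emph{Step 4: proof of (b).} Let $Z$ be the union over $\by\in Y$ of the sets $B(\by,\rho/2)\cap\{-2\delta\le z\le-\delta\}$. Then $Z\subseteq M_0$ and $\vol(Z)\ge c_3\delta$. The set $B_\by\cap\{z\ge\delta\}$ does not meet $M_0$. For $g\in\E_N$, apply Lemma~\ref{lem:half} and Theorem~\ref{thm:spec} to $G=\chi_\by g$, then square and sum over $Y$. This gives
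\begin{equation}\label{layer}
\int_Zg^2\le C_1\int_{U\setminus M_0}g^2+C_1N^{-2}\int_Ug^2.
\end{equation}
Neither $Z$ nor $C_1$ depends on the exponents of $g$. We may therefore integrate \eqref{layer} over $\bu'$, insert the Jacobian and the weights $p_j$, and sum over all the squares in $w$. Write $\eps=\|w-\one_M\|_{L^1(X)}$. Since $w\ge\one_M$ on $X$, we obtain
\[
c_4\delta\le\int_{X\setminus M}w+N^{-2}\int_Xw\le\eps+N^{-2}(\vol(M)+\eps).
\]
As $N^{-2}=o(\delta)$, this proves (b). The last assertion follows by solving \eqref{lower} for $N$.
\end{IEEEproof}

\begin{remark}\label{rem:degree}
Step 3 uses only the number of terms on each slice, which is $O(d^k)$ for a polynomial of degree $2d$. Thus error $\eps$ requires $d\ge\eps^{-1+o(1)}$. Whatever the rank of the wall, the dense hierarchy and the hierarchy of \cite{wskm} therefore use a block of size at least $\eps^{-n+o(1)}$.
\end{remark}

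\vspace{1em}
\noindent{\bf The upper bound.}
We now show that the exponent $k$ is attained. Our certificates are univariate polynomials in a defining polynomial of $M$. The same reduction to one variable is used for volumes of known sublevel sets in \cite{lasvol,hlvol}; here the Liouville inequality has to be certified as well. Assume that $R_0-\sum_ix_i^2\in\Q$ for some $R_0$. By Putinar's theorem \cite{putinar}, every polynomial that is positive on $X$ then belongs to $\Q$.

\begin{theorem}\label{thm:upper}
Let $q,h$ be polynomials with $q(0)=0$ such that
\begin{enumerate}
\item[(i)] $M=\{\x\in X\mid q(\x)\le1\}$;
\item[(ii)] $\nabla q\cdot\f=(q-1)h$, and $h>0$ on $X\cap\{q\ge1\}$;
\item[(iii)] $\nabla q\ne0$ on $X\cap\{q=1\}$, and this set meets $X^\circ$.
\end{enumerate}
Let $k=\dim\operatorname{span}\supp(q)$. Then $\theta_d-\vol(M)=O(\log d/d)$ and
\[
\max\{\mathsf T(\eps),\mathsf B(\eps)\}=O\bigl(\eps^{-k}\log^k(1/\eps)\bigr).
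\]
If $q$ is homogeneous or $q-1$ is irreducible, then $M$ has a wall of rank $k$. In that case both $\mathsf T(\eps)$ and $\mathsf B(\eps)$ equal $\eps^{-k}$ up to powers of $\log(1/\eps)$.
\end{theorem}
\begin{IEEEproof}
Let $y$ be a positive multiple of $q-1$ with $|y|\le1/2$ on $X$. Then $\nabla y\cdot\f=yh$. By compactness, $h\ge3c$ on $X\cap\{y\ge-c\}$ for some $c>0$. The Weierstrass theorem then gives a univariate polynomial $\lambda$ with $\lambda\ge c$ on $[0,1]$ and $h_1\coloneqq h-\lambda(y)>0$ on $X$. Fix an even integer $b\ge\beta/c$.

For small $\eta$, take $\Pi$ from \eqref{peak} with $\tau=\eta^{b+4}$. Its degree is $E=O(\eta^{-1}\log(1/\eta))$, and Markov's inequality gives $\int_{-1}^1\Pi\ge E^{-2}$. The polynomial $S(t)=\int_{-1}^t\Pi\big/\int_{-1}^1\Pi$ increases from $0$ to $1$ on $[-1,1]$. It satisfies $S,S'\le\eta^{b+1}$ on $[-1,-\eta]$ and $1-S\le\eta^{b+1}$ on $[\eta,1]$. On $I=[-3/4,3/4]$ consider
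\[
V(t)=2(t/\eta)^bS(t-\eta)\ge0.
\]
For $t\le0$, both $V$ and $tV'$ are $O(\eta)$. For $t\ge0$ we have $tV'\ge bV$, and hence $\lambda tV'\ge\beta V$. For $t\ge2\eta$ we have $V\ge1$. So there is $C_1$, independent of $\eta$, such that the following polynomials are nonnegative on $I$ for every $C_2>0$:
\begin{align*}
W_1&=tV'+C_1\eta,\\
W_2&=\lambda tV'-\beta V+C_1\eta,\\
W_3&=1-S(t-3\eta)+(C_2+1)\eta,\\
W_4&=V-S(t-3\eta)+\eta.
\end{align*}
Fix $C_2$ so that $h_2\coloneqq\beta C_2-C_1-C_1h_1>0$ on $X$. Put $v=C_2\eta-V(y)$ and $w=W_3(y)$. Then $w-v-1=W_4(y)$ and
\[
\beta v-\nabla v\cdot\f=h_1W_1(y)+W_2(y)+\eta h_2.
\]

By the Markov--Luk\'acs theorem, each $W_i$ has the form $\sigma_0+(\frac9{16}-t^2)\sigma_1$ with SOS polynomials of degree $O(E)$. The polynomials $h_1$, $h_2$, $\frac9{16}-y^2$ and $h_1(\frac9{16}-y^2)$ are positive on $X$ and do not depend on $\eta$. Fix representations of them in $\Q$. Substitution shows that $(v,w)$ is a certificate in which every square has the form $(g\,P(q))^2$, with $g$ from a fixed finite list and $P$ univariate of degree $O(E)$. The exponents of $P(q)$ are lattice points of norm $O(E)$ in $\operatorname{span}\supp(q)$. Hence $g\,P(q)$, $v$ and $w$ have $O(E^k)$ terms.

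On $X$ we have $w\le1+O(\eta)$, and $w=O(\eta)$ where $y\ge4\eta$. By (iii), the set $X\cap\{0<y<4\eta\}$ has volume $O(\eta)$. The error is therefore $O(\eta)$, and both upper bounds follow.

It remains to find a wall. Since $q(0)=0$, the set $\{q=1\}$ contains no open piece of a coordinate hyperplane. By (i) and (iii) it contains a wall $\Gamma$, with $\psi=q-1$. A vector $\ba$ is a scaling symmetry of $\Gamma$ exactly when $q_\ba\coloneqq\sum_ia_ix_i\partial_iq$ vanishes on $\Gamma$. If $q$ is homogeneous, $q_\ba$ then vanishes on an open cone. If $q-1$ is irreducible, $q_\ba$ is then divisible by $q-1$; the quotient is constant by degree, and it is zero because $q_\ba(0)=0$. In both cases the condition is $q_\ba=0$, that is, $\ba\perp\supp(q)$. Thus $\Gamma$ has rank $k$, and Theorem~\ref{thm:lower} applies.
\end{IEEEproof}

\begin{remark}
These results concern a fixed system as $\eps\to0$. They are compatible with the large savings observed in \cite{wskm} at low orders, since the constants depend on the system and the exponent $C(k)$ from our proof grows quickly with $k$. The error is that of the objective value, and the set $\{w\ge1\}$ may be more accurate. The bounds also depend on the coordinates, and they do not apply to nonmonomial bases or to liftings with extra variables.
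\end{remark}

\section{Illustrative examples}\label{example}

In the first three examples, $X=[-1,1]^n$ with $p_j=1-x_j^2$.

\subsection{The random sparse models of \cite{wskm}}
Let $q$ be a form of positive degree with $\max_Xq>1$, and consider
\begin{equation}\label{radial}
\dot\x=(q(\x)-1)\,\x.
\end{equation}
Points with $q\le1$ stay fixed or move radially inward, and points with $q>1$ leave $X$. By Euler's identity, Theorem~\ref{thm:upper} applies with $h=\deg(q)\,q$.

The models of \cite[Section IV-D]{wskm} have $q=\x^\intercal B\x$, with $B$ positive definite and only $2n-4$ terms in $q$. All the squares $x_i^2$ occur, so $k=n$ and
\[
\mathsf T(\eps)=\eps^{-n+o(1)},\qquad\mathsf B(\eps)=\eps^{-n+o(1)}.
\]
More precisely, the bound given by any term-sparse relaxation with blocks of size at most $N$ is matched by a dense relaxation with matrices of size $O(N\log^{C}N)$, for some $C=C(n)$. This is true even if $B$ is diagonal.

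\subsection{Every exponent occurs}
For $1\le k\le n$, take
\[
q=2(x_1\cdots x_n)^2(x_1^2+\cdots+x_k^2)
\]
in \eqref{radial}. Its $k$ exponents are linearly independent, so $\mathsf T(\eps)$ and $\mathsf B(\eps)$ are $\eps^{-k+o(1)}$. All these systems have the same sign symmetries, namely the full group, and every equation involves every state. The exponent is therefore determined neither by the sign symmetries nor by the coupling graph of the states. For $k<n$, Remark~\ref{rem:degree} shows that including all even monomials costs a factor of at least $\eps^{-(n-k)+o(1)}$ in block size.

\subsection{A system that decouples into pairs}
Consider the system of \cite[Section IV-A]{wskm}:
\[
\dot x_1=(x_1^2+x_2^2-\tfrac14)x_1,\quad\dot x_i=(x_2^2+x_3^2-\tfrac14)x_i,\ \ i=2,3.
\]
It decouples into $\{x_1,x_2\}$ and $\{x_2,x_3\}$ in the sense of \cite{tacchi}. Put $y_i=x_i^2$ and $r=y_2+y_3$, and assume that $r<1/4$. Then $r$ decreases to zero, $y_2/r$ is constant, and $z=1/y_1$ solves $\dot z=(\frac12-2y_2)z-2$. This linear equation has exactly one bounded solution. It stays in $[4,\infty)$ and has initial value
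\begin{align*}
\zeta(y_2,y_3)&=4\int_0^1(1-4rt)^{-y_2/r}\dd t\\
&=4+8y_2+\tfrac{32}3y_2(2y_2+y_3)+\cdots,
\end{align*}
which is analytic near the origin. Solutions that start higher stay above it, and solutions that start lower eventually fall below $1$. Hence $M=\{y_1\zeta\le1\}$ near $(1/2,0,0)$.

The logarithmic normal is proportional to $(\zeta,y_2\partial_{y_2}\zeta,y_3\partial_{y_3}\zeta)$. These three functions have lowest terms $4$, $8y_2$ and $\frac{32}3y_2y_3$, so they are linearly independent. Thus $M$ has a wall of rank $3$. Although each equation involves only two states, every certificate needs at least $\eps^{-3+o(1)}$ terms and a block of that size.

\subsection{Limit cycles}
Suppose that $n=2$ and that $M$ is the region enclosed by a periodic orbit lying in $X^\circ$. This is the case for the time-reversed Van der Pol oscillator in a large box. The orbit is a compact analytic curve, so its walls have rank $2$ by Proposition~\ref{prop:rank}. Hence $\mathsf T(\eps)$ and $\mathsf B(\eps)$ are at least $\eps^{-2+o(1)}$, and no formula for the orbit is needed.

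\section{Conclusions}\label{con}
We have bounded from below the size of every term-sparse certificate for an MPI set with an analytic wall, and shown that the bound is sharp up to logarithms for a class of systems. The exponent can drop below the state dimension only if every wall has a continuous scaling symmetry. Sparsity of the data and sign symmetries do not suffice. It remains open whether the logarithms can be removed, and whether the largest rank of a wall gives the exact exponent for a wider class of systems than that of Theorem~\ref{thm:upper}.

\end{document}
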